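# Sharp Distortion Laws and a First-Order Transition in Semantic Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Can's model of semantic compression, a message is a sum of random word embeddings, and one seeks a shorter message with nearly the same sum. Can proved an annealed lower bound on the minimal distortion and proposed a replica symmetric phase diagram. We improve the bound strictly at every parameter value and prove matching upper and lower bounds in two regimes. For every pair of message lengths and small relative embedding dimension $\alpha$, we determine the minimal distortion up to a relative error exponentially small in $1/\alpha$. When the lexicon is much larger than the message, we find the distortion, the overlap and the entropy of paraphrases in closed form. We deduce that the change from extractive to abstractive compression, described by Can as a crossover, is first order for short messages and for mild compression. We also solve Can's greedy algorithm in the large lexicon limit, and show that it is strictly suboptimal throughout the abstractive phase.

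## I. Introduction

A person who retells a story briefly can drop some of its words, or can look for new words that say the same thing. Can [1] turned this choice into a spin glass problem. Words are Gaussian vectors, the meaning of a message is the sum of its words, and distortion is squared distance. His rigorous result is a positive lower bound on the distortion, obtained from the annealed free energy. His phase diagram rests on the replica symmetric (RS) ansatz. As he points out, that solution has negative entropy almost everywhere, and in the paraphrastic phase it predicts zero distortion, which the annealed bound forbids. He leaves open the true distortion and the existence of a sharp transition.

The free energies of several neighboring models have since been identified. These include the Ising perceptron and orthogonally invariant spin glasses [2], the Hopfield model [3], and non-convex vector spin glasses [4]. The answers are variational problems over functional order parameters. Our aim is to evaluate the ground state explicitly and to locate a transition, and we do not use those formulas.

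At small embedding dimension, our formula is the zero entropy prescription of Krauth and Mézard [5]. The proof conditions moment calculations on a message passing iteration. This idea is due to Bolthausen [6] and was developed for the perceptron in [7, 8]. The closest result, [8], gives the RS free energy for a fixed activation function and sufficiently small $\alpha$. Here we must reach inverse temperatures that are exponentially large in $1/\alpha$. Sharp constants are also known for balancing Gaussian vectors [9], where a sign symmetry makes the annealed calculation correct. The present model has no such symmetry.

The large lexicon limit is close to sparse regression with binary coefficients. Gamarnik and Zadik [10] found the optimal residual there up to a constant factor, at low sparsity, and discovered an all-or-nothing transition. Reeves, Xu and Zadik [11] located the recovery threshold for $k$ out of $p$ variables at $2k\log(p/k)/\log(1+k/\sigma^2)$ samples, when $k\le p^{1/2-\epsilon}$ and $k/\sigma^2$ is large. They also discuss the known jump of the Bayes error at linear sparsity. Our critical line agrees with their formula if the deleted words are treated as noise. We obtain the exact ground state energy, with no restriction on the compression ratio or on the rate at which the sparsity vanishes. Sparse regression codes [12] are also related, but their coefficients can be tuned, while ours must equal one.

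We state the model and the results in the main text. All proofs are in the appendices.

## II. Mathematical Model

We keep the assumptions of [1].

**Embeddings.** The lexicon has $N$ words. Their embeddings $E_1,\dots,E_N$ are independent standard Gaussian vectors in $\mathbb R^P$, and form the columns of a matrix $E$. For a set of words $U$, write $E_U=\sum_{i\in U}E_i$.

**Messages.** The original message is a fixed set $A$ of $L$ words, with indicator vector $c$. A compression is any set $T$ of $\bar L<L$ words.

**Distortion.** We set
$$D(T)=\frac{\|E_A-E_T\|^2}{2N^2},\qquad D_{\min}=\min_T D(T).$$
The minimizer $T_{\rm opt}$ is almost surely unique.

The control parameters are $\alpha=P/N$, $\ell=L/N$, $\bar\ell=\bar L/N$ and $C=\bar L/L$. In the *thermodynamic limit*, $N\to\infty$ and these ratios converge, with $\alpha>0$ and $0<\bar\ell<\ell<1$. We measure how extractive a compression is by
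$$r(T)=|T\cap A|/N,\qquad \rho(T)=|T\cap A|/\bar L .$$

"With high probability" (whp) means with probability tending to one, and random $o(1)$ terms tend to zero in probability. Can's minimal distortion is $\mathbb E D_{\min}$. Since $D_{\min}\le D(T)$ for any fixed $T\subset A$, uniform integrability transfers our bounds to this expectation. Throughout, $h$ is the binary entropy in nats and
$$J(t)=t-1-\log t .$$

## III. Order Parameters of the Paraphrastic Phase

Let $\mathsf c\sim{\rm Bernoulli}(\ell)$ and $Z\sim N(0,1)$ be independent, and let $\varsigma(x)=1/(1+e^{-x})$. Can's zero temperature RS equations in the paraphrastic phase can be written as
$$\mathbb E\,\mathsf m=\bar\ell,\quad \mathbb E\,\mathsf m(1-\mathsf m)=\Delta,\quad \mathbb E(\mathsf c-\mathsf m)^2=q_1,\qquad \mathsf m=\varsigma\Big(a+\frac{\alpha\mathsf c+\sqrt{\alpha q_1}\,Z}{\Delta}\Big).\tag{1}$$
The unknowns are $(a,\Delta,q_1)$, and his Lagrange multiplier is $-a\Delta-\alpha/2$. Put
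$$v_0=\bar\ell(1-\bar\ell),\qquad u_0=\ell-2\ell\bar\ell+\bar\ell^2 .$$
At $\alpha=0$ the solution is $({\rm logit}\,\bar\ell,v_0,u_0)$, and the Jacobian is triangular and invertible. The equations are smooth and even in $\sqrt\alpha$. For small $\alpha$, the implicit function theorem therefore gives a unique nearby solution, at distance $O(\alpha)$. From it we define
$$s=\mathbb E\,h(\mathsf m),\qquad r_*=\mathbb E\,\mathsf c\,\mathsf m,\qquad D_*=\frac{\alpha\Delta}{2}\,e^{-1-2s/\alpha}.\tag{2}$$
Taylor expansion gives $s=h(\bar\ell)-\alpha u_0/(2v_0)+o(\alpha)$. Hence, as $\alpha\to0$,
$$D_*\sim\frac{\alpha v_0}{2}\exp\Big(\frac{u_0}{v_0}-1-\frac{2h(\bar\ell)}{\alpha}\Big).\tag{3}$$
These statements are uniform for $(\ell,\bar\ell)$ in compact subsets of $(0,1)^2$.

## IV. Bounds on the Minimal Distortion

There are at most $e^{NS(r)}$ compressions with overlap $r$, and each has $\|c-1_T\|^2=Nq(r)$, where
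$$S(r)=\ell h\Big(\frac r\ell\Big)+(1-\ell)h\Big(\frac{\bar\ell-r}{1-\ell}\Big),\qquad q(r)=\ell+\bar\ell-2r .$$
The bound of [1] is
$$D_{\rm ann}=\max_{\beta>0}\min_r\frac1\beta\Big[\frac\alpha2\log(1+\beta q(r))-S(r)\Big].$$
It is weakened by rare embeddings in which the average word is unusually short. To remove them, define
$$u(r)=\frac{(\ell-r)^2}{\ell}+\frac{(\bar\ell-r)^2}{1-\ell},\qquad v(r)=q(r)-u(r),$$
$$\Lambda_\beta(u,v)=\log(1+\beta v)+\frac{\beta u}{1+\beta v},\qquad f_\beta(r)=\frac1\beta\Big[\frac\alpha2\Lambda_\beta(u(r),v(r))-S(r)\Big].$$

**Theorem 1.** *In the thermodynamic limit, for each $\beta>0$, whp every compression satisfies $D(T)\ge f_\beta(r(T))-o(1)$. The resulting bound $\sup_\beta\min_r f_\beta(r)$ is strictly larger than $D_{\rm ann}$ for all $\alpha,\ell,\bar\ell$.*

The annealed bound is therefore never attained. We now turn to matching bounds.

## V. Phase Diagram

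### A. Small Embedding Dimension

**Theorem 2.** *Fix $0<\bar\ell<\ell<1$. There is $\alpha_0>0$ such that for each $\alpha<\alpha_0$ the following hold whp in the thermodynamic limit, with $\delta=\exp(-v_0^2/(200\alpha))$.*

*(a) $(1-\delta)D_*\le D_{\min}\le(1+\delta)D_*$.*

*(b) $|r(T_{\rm opt})-r_*|\le\delta$.*

*(c) For each fixed $\epsilon>0$, there are $e^{\Omega(N)}$ compressions with $D(T)\le(1+\delta)D_*$, any two of which satisfy $\big||T\cap T'|/N-(\bar\ell-\Delta)\big|\le\epsilon$.*

*For the upper bound in (a), one $\alpha_0$ works for all $(\ell,\bar\ell)$ in a compact subset of $(0,1)^2$.*

Thus the RS overlap is correct to all orders in $\alpha$, and $\Delta$ is realized by exponentially many nearly optimal paraphrases. The RS prediction of zero distortion must be replaced by (2).

We can also measure the loss in the annealed bound. Take $r=\ell\bar\ell$ and use $\log(1+\beta q)\le\beta qt+J(t)$, where $t<1$ solves $J(t)=2h(\bar\ell)/\alpha$. This gives $D_{\rm ann}\le\alpha(u_0+v_0)t/2$. By (3),
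$$\liminf_{\alpha\to0}\frac{D_*}{D_{\rm ann}}\ge\frac{e^{u_0/v_0}}{1+u_0/v_0}.$$
At Can's value $\ell=0.4$, this factor is about $1.7$ for $C=0.6$ and exceeds $10^3$ for $C=0.1$.

### B. Large Lexicon Limit

Real messages use a small part of the lexicon. By the *large lexicon limit* we mean any sequence with
$$L\to\infty,\qquad\ell\to0,\qquad\bar L/L\to C\in(0,1),\qquad\frac{2L\log(1/\ell)}{P}\to\kappa\in(0,\infty).$$
We use the normalized distortion $y(T)=\|E_A-E_T\|^2/(LP)=2D(T)/(\alpha\ell)$. Define
$$g(t)=t(C+t),\qquad\Psi(t)=J(t)+\frac{(1-t)^2}{C},\qquad\kappa_c=\frac1C\log\frac1{1-C}.$$
The function $\Psi$ decreases from $\infty$ to $0$ on $(0,1]$. Let $t_\kappa$ be the root of $\Psi(t)=\kappa C$. Since $g(1-C)=1-C$ and $\Psi(1-C)=\kappa_cC$, we have $g(t_\kappa)<1-C$ exactly when $\kappa>\kappa_c$.

**Theorem 3.** *In the large lexicon limit the following hold in probability.*

*(a) $\min_Ty(T)\to\min\{1-C,\;g(t_\kappa)\}$.*

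*(b) Suppose $y(T)$ is within $o(1)$ of the minimum. Then $\rho(T)\to1$ if $\kappa<\kappa_c$, and $\rho(T)\to0$ if $\kappa>\kappa_c$. At $\kappa=\kappa_c$, $\rho(T)(1-\rho(T))\to0$.*

*(c) For $t_\kappa<t\le1-C$, the number of compressions with $y(T)\le g(t)$ is $\exp\big(\frac P2[\kappa C-\Psi(t)+o(1)]\big)$.*

The value $1-C$ is obtained by simply deleting words. A summary that mixes positive fractions of old and new words is never optimal in this limit.

### C. The First-Order Transition

The jump is already present in Can's thermodynamic limit, at fixed $\ell>0$ and $C<1$. Define
$$\alpha_c=\frac{2h(\bar\ell)}{\log\frac1{1-C}}.\tag{4}$$

**Theorem 4.** *Let $0<\epsilon<1/4$. Either fix $C$ and take $\ell$ sufficiently small, or fix $\ell$ and take $C$ sufficiently close to one. Then for every $\alpha\in[\epsilon\alpha_c,\alpha_c/\epsilon]$, whp in the thermodynamic limit,*
$$|\rho(T_{\rm opt})-\ell|\le\epsilon\qquad\text{or}\qquad\rho(T_{\rm opt})\ge1-\epsilon .$$
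*The first alternative holds if $\alpha\le(1-\epsilon)\alpha_c$, and the second holds if $\alpha\ge(1+\epsilon)\alpha_c$.*

A random compression has $\rho\approx\ell$. So the optimal overlap passes from chance level to nearly its maximum, and intermediate values are excluded even inside the critical window. This is the sense in which the transition is first order. Can noticed an additional RS branch near $C=1$ and suggested that it takes over there. Theorem 4 proves that a nearly extractive phase does take over, and locates the change.

### D. Comparison to the Greedy Algorithm

The greedy algorithm of [1] starts from the residual $X_0=E_A$. At each of $\bar L$ steps it selects the unused word nearest to the residual and subtracts it. Call its output $T_{\rm gr}$.

**Theorem 5.** *In the large lexicon limit the following hold in probability. If $\kappa<1$, then $\rho(T_{\rm gr})\to1$ and $y(T_{\rm gr})\to1-C$. If $\kappa>1$, then $\rho(T_{\rm gr})\to0$ and $y(T_{\rm gr})\to V(C)$, where*
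$$V'=1-2\sqrt{\kappa V},\qquad V(0)=1 .$$
*Moreover, $V(C)>g(t_\kappa)$ for every $\kappa>1$.*

Since $\kappa_c>1$, the greedy algorithm is asymptotically optimal for $\kappa<1$ and strictly suboptimal for $\kappa>1$. For $1<\kappa\le\kappa_c$ it does worse than deleting words at random. For large $\kappa$ its distortion exceeds $1/(4\kappa)$, whereas the optimum is asymptotic to $Ce^{1/C-1-\kappa C}$.

## VI. Discussion

*What replica symmetry captures.* At small $\alpha$, the range that Can suggests for language models, the RS overlap is accurate beyond all orders. The zero entropy condition then gives the distortion to the same accuracy. A smooth crossover, however, does not describe the passage between extractive and abstractive compression when $\ell$ is small or $C$ is near one.

*What remains open.* We have no explicit formula at intermediate $\alpha$, $\ell$ and $C$, and we do not decide whether the RS transition in $\Delta$ survives there. Theorem 4 confines the change of phase to a narrow window, but does not show that it occurs at a single point. Theorem 5 concerns one algorithm and is not a hardness result.

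## Appendix A: Gaussian Estimates and the Annealed Calculation

We use the following standard facts [13].

- A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/2}$.
- The singular values of an $n\times k$ standard Gaussian matrix, $k\le n$, lie within $\sqrt k+o(\sqrt n)$ of $\sqrt n$ whp.
- For $0<t\le1$, $\mathbb P(\chi_P^2\le tP)\le e^{-PJ(t)/2}$, with equality up to a factor $e^{o(P)}$.

If $\|Y\|^2=uP$ and $W\sim N(0,vI_P)$, a Gaussian integral gives
$$\mathbb E\,e^{-\beta\|Y+W\|^2/2}=e^{-P\Lambda_\beta(u,v)/2}.\tag{A1}$$

### 1. Proof of Theorem 1

Write $c-1_T=w+\xi$, where $w$ is the projection onto the plane spanned by $1_A$ and $1_{A^c}$. Then $\|w\|^2=Nu(r)$ and $\|\xi\|^2=Nv(r)$. Condition on $E_A$ and $E_{A^c}$. Whp $\|Ew\|^2=(1+o(1))P\|w\|^2$ throughout that plane, and $E\xi$ is independent of the conditioning. By (A1),
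$$\sum_T\exp\big(-\beta N[D(T)-f_\beta(r(T))]\big)$$
has conditional expectation at most $e^{o(N)}$. Markov's inequality gives the first claim.

Since $u(r)>0$,
$$\log(1+\beta q)=\log(1+\beta v)+\log\Big(1+\frac{\beta u}{1+\beta v}\Big)<\Lambda_\beta(u,v).$$
The maximum defining $D_{\rm ann}$ is attained at a finite $\beta>0$: the maximized function tends to $-\infty$ at $0$, tends to $0$ at $\infty$, and is positive for large $\beta$. At this $\beta$, the strict inequality survives minimization over the compact range of $r$. ∎

### 2. Two second moment lemmas

Let $G$ be a standard Gaussian matrix with $P$ rows, and let $0<t<1$. Call a unit vector $e$ *$t$-short* if $\|Ge\|^2\le tP$. This has probability $p=e^{-PJ(t)/2+o(P)}$. Let $p_2(\omega)$ be the probability that two unit vectors with inner product $\omega$ are both $t$-short.

**Lemma 1.** *(i) For $|\omega|<1$, $p_2(\omega)\le e^{-PJ(t)}(1-\omega^2)^{-P/2}$.*

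*(ii) Uniformly in $0\le\omega\le1$, $p_2(\omega)\le e^{-(2-\omega)PJ(t)/2+o(P)}$.*

*Proof.* The case $\omega=1$ of (ii) is immediate. Otherwise
$$\|Ge\|^2+\|Ge'\|^2=(1+\omega)\|W_+\|^2+(1-\omega)\|W_-\|^2$$
with $W_\pm$ independent standard Gaussian vectors. Chernoff's bound gives $p_2\le e^{\beta tP}[(1+\beta)^2-\beta^2\omega^2]^{-P/2}$. Taking $1+\beta=1/t$ proves (i).

For (ii), put $t_\pm=\min(1,\|W_\pm\|^2/P)$. If both vectors are short, then $\frac{1+\omega}2t_++\frac{1-\omega}2t_-\le t$. Since $J(t)=\sum_{k\ge2}(1-t)^k/k$, the function $\sqrt J$ is the Euclidean norm of a sequence of nonnegative, decreasing, convex functions on $(0,1]$. It is therefore decreasing and convex. Convexity and Cauchy–Schwarz give
$$J(t_+)+J(t_-)\ge\frac{2J(t)}{1+\omega^2}\ge(2-\omega)J(t).$$
By the chi-square bound, the independent variables $PJ(t_\pm)/2$ are stochastically dominated by standard exponentials. Their sum is thus at least $x$ with probability at most $(1+x)e^{-x}$. ∎

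The next lemma uses Frieze's idea of combining a weak second moment bound with concentration [14].

**Lemma 2.** *Give positive weights to finitely many unit vectors, and let $\mathcal N_t$ be the total weight of the $t$-short ones. If $\mathbb E\mathcal N_t^2\le e^{o(P)}(\mathbb E\mathcal N_t)^2$, then whp $\mathcal N_{t'}\ge\frac12\mathbb E\mathcal N_t$, for a deterministic $t'=t+o(1)$.*

*Proof.* Let $\Theta$ be the least $x$ for which the vectors with $\|Ge\|\le x$ have weight at least $\frac12\mathbb E\mathcal N_t$. It is a $1$-Lipschitz function of $G$. By Paley–Zygmund, $\mathbb P(\Theta\le\sqrt{tP})\ge e^{-o(P)}$. Concentration forces $\mathbb E\Theta\le\sqrt{tP}+o(\sqrt P)$, and then gives the same bound for $\Theta$ whp. ∎

## Appendix B: Small Embedding Dimension

We prove Theorem 2. Throughout, $\alpha$ is small and fixed, and
$$\gamma=\exp(-v_0^2/(40\alpha))=\delta^5 .$$
Since $h(\bar\ell)\ge v_0$, we may assume $e^{-2s/\alpha}\le\gamma$. Error terms are uniform in $T$.

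### 1. A fractional compression

Let $G$ be a $P\times N$ standard Gaussian matrix, and let $\eta(x)=\varsigma(a+\alpha x/\Delta)$ act coordinatewise. Starting from $\mu^0=0$ and $w^0=Gc/\sqrt P$, run the approximate message passing iteration
$$z^{k}=\mu^{k-1}-c+\frac{G^{\mathsf T}w^{k-1}}{\sqrt P},\qquad\mu^k=\eta(c+z^k),\qquad w^k=\frac{G(c-\mu^k)}{\sqrt P}+b_kw^{k-1}.$$
To define $b_k$, let $(Z_k)_{k\ge1}$ be centered, jointly Gaussian and independent of $\mathsf c$, with
$$\mathbb E Z_{j+1}Z_{k+1}=\alpha^{-1}\mathbb E(\mathsf c-\mathsf m_j)(\mathsf c-\mathsf m_k),\qquad\mathsf m_0=0,\quad\mathsf m_k=\eta(\mathsf c+Z_k).$$
Then $b_k=\alpha^{-1}\mathbb E\,\eta'(\mathsf c+Z_k)$.

We use the state evolution theorem [15, Theorem 1], which applies because $\eta$ is Lipschitz and these variances are positive. It says that, for fixed $n$, empirical averages of Lipschitz or quadratic functions of $(c_i,z_i^1,\dots,z_i^n)$ converge in probability to the corresponding expectations for $(\mathsf c,Z_1,\dots,Z_n)$. It also gives $\langle w^j,w^k\rangle/P\to\mathbb EZ_{j+1}Z_{k+1}$.

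The Lipschitz constant of $\eta$ is $\alpha/(4\Delta)$, so
$$\|Z_{k+2}-Z_{k+1}\|_{L^2}\le\frac{\sqrt\alpha}{4\Delta}\|Z_{k+1}-Z_k\|_{L^2}.$$
Hence $Z_k$ converges in $L^2$. The standard deviation of the limit is the fixed point of the contraction $\tau\mapsto\alpha^{-1/2}\|\mathsf c-\eta(\mathsf c+\tau Z)\|_{L^2}$, which by (1) is $\sqrt{q_1/\alpha}$. It follows that $b_k\to\mathbb E\,\mathsf m(1-\mathsf m)/\Delta=1$.

Let $n\to\infty$ sufficiently slowly with $N$, keeping $n\le\log N$. Put $\mu=\mu^n$ and $w=w^{n-1}$. Then $\|w\|^2=(q_1+o(1))N\le N$ whp, and
$$\frac1N\sum_i\big(\mu_i,\ \mu_i(1-\mu_i),\ h(\mu_i),\ c_i\mu_i\big)\to(\bar\ell,\Delta,s,r_*).\tag{B1}$$
Successive iterates differ by $o(\sqrt N)$, and $b_n\to1$. The iteration therefore gives
$$\|G(c-\mu)\|=o(N),\qquad\Big\|{\rm logit}\,\mu-a\mathbf 1-\frac\alpha\Delta\Big(\mu+\frac{G^{\mathsf T}w}{\sqrt P}\Big)\Big\|=o(\sqrt N).\tag{B2}$$

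Let $\mathcal G$ be generated by the matrix-vector products computed so far. Let $\mathcal U$ be the span of the $c-\mu^k$ with $k\le n$, so that $c,\mu\in\mathcal U$. Let $\mathcal V$ be the span of the $w^k$ with $k<n$. Each vector multiplied by $G$ or $G^{\mathsf T}$ is determined by earlier products. Successive Gaussian conditioning thus gives
$$G=G_0+\Pi_{\mathcal V}^\perp\tilde G\,\Pi_{\mathcal U}^\perp,\tag{B3}$$
where $\Pi$ denotes orthogonal projection and $\tilde G$ is standard Gaussian and independent of $\mathcal G$. The matrix $G_0=G-\Pi^\perp_{\mathcal V}G\Pi^\perp_{\mathcal U}$ is $\mathcal G$-measurable, has rank $O(\log N)$, and whp has norm $O(\sqrt N)$. We work on a $\mathcal G$-measurable event of probability $1-o(1)$ on which all these estimates hold with deterministic errors.

Let $\nu$ be the law of a random set that contains each word $i$ independently with probability $\mu_i$. Write $\xi=1_T-\mu$. Then
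$$\log\nu(T)=-\sum_ih(\mu_i)+\langle{\rm logit}\,\mu,\xi\rangle,\qquad\mathbb E_\nu e^{\langle x,\xi\rangle}\le e^{\|x\|^2/8},\tag{B4}$$
where the inequality is Hoeffding's lemma.

### 2. Upper bound and paraphrases

Take $G=E$. Let $\mathcal U'$ be the sum of $\mathcal U$ and the row space of $G_0$. Let $\mathcal T$ consist of the sets $T$ for which each of $|T|$, $\|\xi\|^2$, $\log\nu(T)$ and $\|\Pi_{\mathcal U'}\xi\|^2$ is within $N^{3/4}$ of its $\nu$-mean. The first three have variance $O(N)$, and the last has mean $O(\log N)$. Hence $\nu(\mathcal T)\to1$. By (B1)–(B3), whp every $T\in\mathcal T$ satisfies
$$\|\xi\|^2=N\Delta+o(N),\qquad\nu(T)=e^{-Ns+o(N)},\qquad\|E_A-E_T\|\le\|\tilde G\xi\|+o(N).\tag{B5}$$

We apply Appendix A to $\tilde G$ and the vectors $\xi/\|\xi\|$, with weights $\nu(T)$ and
$$t=\exp(\sqrt\gamma-1-2s/\alpha)\le\gamma .$$
Fix $T\in\mathcal T$, and let $\omega$ be the inner product of its unit vector with that of $T'\in\mathcal T$.

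First suppose $|\omega|\le1-\gamma$. Convexity in $\omega^2$ gives $-\log(1-\omega^2)\le2\omega^2\log(1/\gamma)$. By Lemma 1(i) and the choice of $\gamma$,
$$p_2(\omega)\le p^2e^{N\Delta\omega^2/2+o(N)} .$$
By (B4), the sets $T'\in\mathcal T$ with $|\omega|\ge x$ have mass at most $2e^{-N\Delta x^2}$, for every $x\ge0$.

Next consider the sets $T'$ with $\omega>1-\gamma$. Any two of their unit vectors are at squared distance at most $8\gamma$. Since $\Delta\le1/4$, any two of the sets differ in at most $3\gamma N$ words. The same holds for the sets with $\omega<-1+\gamma$. These two groups therefore have total mass at most $e^{N[h(3\gamma)-s+o(1)]}$. This is at most $pe^{-\Omega(N)}$, because
$$s-\frac\alpha2J(t)=\frac\alpha2(\sqrt\gamma-t)>h(3\gamma)$$
for small $\alpha$. For these sets we use $p_2\le p$.

Integrating the tail bound and adding the two contributions, we find for each fixed $\epsilon\ge0$ that
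$$\sum_{T,T'\in\mathcal T:\ |\omega|\ge\epsilon}\nu(T)\nu(T')\,p_2(\omega)\le p^2e^{o(N)}\big(e^{-N\Delta\epsilon^2/2}+e^{-\Omega(N)}\big).\tag{B6}$$
This remains true when $t$ is changed by $o(1)$.

Take $\epsilon=0$. By Lemma 2, the $(t+o(1))$-short sets form a family $\mathcal T'$ of mass at least $p/4$ whp. By (B5), each of them has
$$D(T)\le\alpha\Delta t/2+o(1)=e^{\sqrt\gamma}D_*+o(1).\tag{B7}$$

Now take $0<\epsilon<1$. By (B6) and Markov's inequality, whp two independent samples from $\nu(\cdot\mid\mathcal T')$ have $|\omega|\ge\epsilon$ with probability $e^{-\Omega(N)}$. A union bound gives $e^{\Omega(N)}$ samples with $|\omega|<\epsilon$ for all pairs. Their intersections have size $N(\bar\ell-\Delta+\Delta\omega)+o(N)$.

Finally, change $o(N)$ words in each set to make its size exactly $\bar L$. Since $\|E\|=O(\sqrt N)$, this changes $D$ by $o(1)$. This proves (c) and the upper bound in (a). Every smallness condition on $\alpha$ used so far is uniform on compact subsets of $(0,1)^2$.

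### 3. Lower bound and overlap

Write $E=\sqrt{1-\gamma}\,G+\sqrt\gamma\,G'$ with $G,G'$ independent and standard Gaussian, and run the iteration on $G$. The small part $G'$ keeps the distortion of every compression random after conditioning. For a compression $T$, put
$$\sigma=c-1_T,\qquad x_T=\langle\mu,\xi\rangle/N,\qquad\pi_T=\|\Pi_{\mathcal U}\xi\|^2/N .$$
Since $\mu\in\mathcal U$, we have $|x_T|\le\sqrt{\pi_T}\le1$.

Call $T$ *admissible* if
$$\log\nu(T)\ge N\big(-s+\alpha x_T/\Delta-\sqrt\gamma\big).\tag{B8}$$
This property is $\mathcal G$-measurable. Whp every compression with $D(T)\le2D_*$ is admissible. Indeed, such a $T$ has $\|E\sigma\|\le\sqrt\gamma N$, and $\|G'\|\le2\sqrt N$ whp. So $\|G\sigma\|\le4\sqrt\gamma N$, and (B2) gives $\|G\xi\|\le4\sqrt\gamma N+o(N)$. Also $\langle\mathbf 1,\xi\rangle=o(N)$. By (B2) and (B4),
$$\Big|\log\nu(T)+Ns-\frac{\alpha Nx_T}{\Delta}\Big|\le\frac{\alpha\|w\|\,\|G\xi\|}{\Delta\sqrt P}+o(N)\le\frac{4\sqrt{\alpha\gamma}}{\Delta}N+o(N),$$
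which implies (B8) for small $\alpha$.

Given $\mathcal G$, the vector $\Pi_{\mathcal V}^\perp E\sigma$ is Gaussian on $\mathcal V^\perp$. Its covariance is $Nv_T$ times the identity, where
$$Nv_T=(1-\gamma)\|\Pi_{\mathcal U}^\perp\sigma\|^2+\gamma\|\sigma\|^2 .$$
We have $\Pi_{\mathcal U}^\perp\sigma=-\Pi_{\mathcal U}^\perp\xi$ and $\|\xi\|^2=\bar L-\|\mu\|^2-2Nx_T$. Therefore
$$v_T\ge\max\{\Delta-2x_T-\pi_T-o(1),\ \gamma(\ell-\bar\ell)\}.\tag{B9}$$
We bound the probability of a ball by its volume times the maximal density. Since $\dim\mathcal V=O(\log N)$, for fixed $\lambda$ this gives
$$\mathbb P\big(D(T)\le e^\lambda D_*\mid\mathcal G\big)\le\exp\Big(N\Big[\frac{\alpha\lambda}2-s+\frac\alpha2\log\frac\Delta{v_T}+o(1)\Big]\Big).\tag{B10}$$

The terms linear in $x_T$ in (B8) and (B10) cancel. Precisely, we claim that
$$\frac\alpha2\log\frac\Delta{v_T}-\frac{\alpha x_T}\Delta\le\pi_T+o(1).\tag{B11}$$
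If $\pi_T\le\Delta^2/36$, then $\theta=(2x_T+\pi_T)/\Delta$ satisfies $|\theta|\le3\sqrt{\pi_T}/\Delta\le1/2$. Use the first bound in (B9) and $-\log(1-\theta)\le\theta+\theta^2$. The left side of (B11) is then at most $5\alpha\pi_T/\Delta^2+o(1)$, which suffices for small $\alpha$. If $\pi_T>\Delta^2/36$, the second bound in (B9) shows that the left side is at most $v_0^2/80+O(\alpha)$. This is less than $\Delta^2/36$ for small $\alpha$, and the claim follows.

Averaging (B4) over $x\sim N(0,3\Pi_{\mathcal U})$ gives $\mathbb E_\nu e^{3N\pi_T/2}\le2^{\dim\mathcal U}=e^{o(N)}$. Together with (B8), (B10) and (B11), this yields
$$\sum_{T\ {\rm admissible}}e^{N\pi_T/2}\;\mathbb P\big(D(T)\le e^\lambda D_*\mid\mathcal G\big)\le e^{N[\alpha\lambda/2+\sqrt\gamma+o(1)]}.\tag{B12}$$

For $\lambda=-3\sqrt\gamma/\alpha$ the right side tends to zero, and $e^\lambda\ge1-\delta$. This proves the lower bound in (a).

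For $\lambda=2\sqrt\gamma$, (B12) shows that whp every compression with $D(T)\le e^\lambda D_*$ has $\pi_T\le3\sqrt\gamma$. By (B7), this includes $T_{\rm opt}$. Since $c\in\mathcal U$, we get $|r(T_{\rm opt})-r_*|\le\sqrt3\,\gamma^{1/4}+o(1)\le\delta$, which is (b). ∎

## Appendix C: Large Lexicon Limit

We prove Theorem 3. Put $m=1-C$. Since $L=o(P)$, the singular value estimate gives whp
$$\|E_U\|^2=(1+o(1))|U|P\quad\text{for all }U\subset A.\tag{C1}$$
In particular, deleting words achieves $y=m+o(1)$. For $0<t<1$ and $\beta=(1-t)/(Ct)$, direct substitution gives
$$\Lambda_\beta(1,C)=\beta g(t)+\Psi(t),\qquad\Psi(t)=-\log t+\frac{(1-t)(m-t)}C.\tag{C2}$$

### 1. Lower bound

Condition on the embeddings of the words in $A$. Let $x(T)=|T\setminus A|/L$. The number of compressions with $x(T)=x$ is at most $2^L\binom N{xL}\le e^{P\kappa x/2+o(P)}$. Each has $|A\setminus T|=(m+x+o(1))L$. By (A1), (C1) and Markov's inequality, for fixed $\beta$ we have whp, for all $x$,
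$$\sum_{T:\,x(T)=x}e^{-\beta Py(T)/2}\le e^{-P\phi(x)/2+o(P)},\tag{C3}$$
where
$$\phi(x)=\Lambda_\beta(m+x,x)-\kappa x=\big[\log(1+\beta x)-\kappa x\big]+1+\frac{\beta m-1}{1+\beta x}.$$
In particular, $\beta y(T)\ge\phi(x(T))-o(1)$. The bracket is strictly concave and vanishes at $x=0$.

Suppose $\kappa\le\kappa_c$, and take $\beta=1/m$. The last term vanishes, and the bracket equals $C(\kappa_c-\kappa)\ge0$ at $x=C$. So the minimum of $\phi/\beta$ on $[0,C]$ is $m$. It is attained only at $0$ if $\kappa<\kappa_c$, and only at $0$ and $C$ if $\kappa=\kappa_c$.

Suppose $\kappa>\kappa_c$. Take $t_\kappa\le t\le m$ and $\beta=(1-t)/(Ct)$. Then $\beta m\ge1$, so the last term is nonincreasing in $x$. At $x=C$ the bracket equals $-\log t-\kappa C$. This is negative, since (C2) gives $\kappa C=\Psi(t_\kappa)>-\log t_\kappa$. Hence $\phi$ has its unique minimum at $C$, with value
$$\phi(C)=\beta g(t)+\Psi(t)-\kappa C .$$
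With $t=t_\kappa$ this gives the lower bound in (a). For general $t$, (C3) gives the upper bound on the count in (c).

In both cases, $\phi$ exceeds its minimum by a positive constant outside any neighborhood of its minimizers. Thus (b) will follow from the matching upper bound in (a).

### 2. Upper bound

Fix $t\in(t_\kappa,1)$. We first select words that point toward the message, and then cancel their transverse parts. Condition on $E_A$ and put
$$e=E_A/\|E_A\|,\qquad b=(1-t)\sqrt{LP}/\bar L\asymp\sqrt{\log(1/\ell)}.$$
The number of words $j\notin A$ with $\langle E_j,e\rangle\in[b,b+1]$ is binomial with mean $Ne^{-b^2/2-O(b)}$. Whp we can therefore form $\bar L$ disjoint groups of $M$ such words, where
$$\bar L\log M=\frac P2\Big[\kappa C-\frac{(1-t)^2}C+o(1)\Big]>\frac P2J(t).\tag{C4}$$
The inequality holds because $\Psi(t)<\kappa C$.

Consider the $M^{\bar L}$ compressions that take one word from each group. For each of them, the component of $E_A-E_T$ along $e$ is $(t+o(1))\sqrt{LP}$. The components of the selected words orthogonal to $e$ still form a standard Gaussian matrix, with $P-1$ rows. Let $\mathcal N_t$ count the compressions for which $1_T/\sqrt{\bar L}$ is $t$-short for this matrix. Then
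$$\mathbb E\mathcal N_t=\exp\Big(\frac P2[\kappa C-\Psi(t)+o(1)]\Big).$$
Two compressions that share $j$ words have $\omega=j/\bar L$. By Lemma 1(ii) and (C4),
$$\frac{\mathbb E\mathcal N_t^2}{(\mathbb E\mathcal N_t)^2}\le e^{o(P)}\sum_{j=0}^{\bar L}\binom{\bar L}j\Big(\frac{e^{PJ(t)/(2\bar L)}}M\Big)^j\le2^{\bar L}e^{o(P)}=e^{o(P)}.$$
By Lemma 2, whp at least $\frac12\mathbb E\mathcal N_t$ compressions have $y(T)\le t^2+Ct+o(1)$. Letting $t\downarrow t_\kappa$ completes (a) and (b). Applying the result at $t'<t$ and letting $t'\uparrow t$ completes (c). ∎

## Appendix D: The First-Order Transition

We prove the two cases of Theorem 4.

### 1. Short messages

Assume $\ell<\epsilon$. It suffices to show that $\alpha/\alpha_c\in I$ implies $\rho(T_{\rm opt})\notin F$ whp, for the three pairs
$$(I,F)=\big([\epsilon,1/\epsilon],[\epsilon,1-\epsilon]\big),\quad\big([\epsilon,1-\epsilon],[\epsilon,1]\big),\quad\big([1+\epsilon,1/\epsilon],[0,1-\epsilon]\big).$$
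Fix one pair, and define
$$\Gamma=\min_{\rho(T)\in F}\sqrt{y(T)}-\min_T\sqrt{y(T)}\ \ge0 .$$
In the large lexicon limit, $\alpha/\alpha_c\to\kappa_c/\kappa$. If this number lies in $I$, Appendix C shows that $\Gamma$ is whp bounded away from zero. Hence $\liminf\mathbb E\Gamma>0$.

It follows that $\liminf_N\mathbb E\Gamma>0$ in the thermodynamic limit, for all sufficiently small $\ell$ and all $\alpha/\alpha_c\in I$. Otherwise we could choose $\ell_k\to0$, corresponding $\alpha_k$, and arbitrarily large $N_k$ with $\mathbb E\Gamma<1/k$. A subsequence would contradict the previous paragraph.

Since $\|c-1_T\|^2\le2L$, the function $\Gamma$ is $2\sqrt{2/P}$-Lipschitz in $E$. Concentration gives $\Gamma>0$ whp, as required.

### 2. Mild compression

Fix $\ell$ and let $C\to1$. Then $\alpha\le\alpha_c/\epsilon\to0$. Write $h=h(\bar\ell)$. We have two upper bounds on $D_{\min}$, valid whp up to $o(1)$:
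$$D_{\rm del}=\frac{\alpha\ell(1-C)}2=\frac{\alpha\ell}2e^{-2h/\alpha_c},\qquad D_{\rm abs}=K\alpha e^{-2h/\alpha}.$$
The first comes from deleting words. The second comes from (3) and the uniform upper bound in Theorem 2, with $K$ independent of $C\in[1/2,1)$.

For lower bounds, use Theorem 1 with $\Lambda_\beta\ge\log(\beta q)$ and $\beta=e^{1+2S'/\alpha}/q'$. Whp, all compressions with $q(r)\ge q'$ and $S(r)\le S'$ satisfy
$$D(T)\ge\frac{\alpha q'}{2e}\,e^{-2S'/\alpha}-o(1).\tag{D1}$$

The entropy $S$ has its unique maximum $h$ at $\rho=\ell$, and vanishes at $\rho=C=1$. Choose $0<\epsilon'\le\epsilon$ so that $S\le\epsilon h/2$ whenever $\rho,C\ge1-\epsilon'$. By compactness there is $k>0$, independent of $C\in[1/2,1]$, with $S\le h-k$ whenever $|\rho-\ell|\ge\epsilon$. Also $q\ge\epsilon'\ell$ whenever $\rho\le1-\epsilon'$. For $C$ close enough to one, (D1) has three consequences.

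1. If $\rho\le1-\epsilon'$ and $|\rho-\ell|\ge\epsilon$, take $(q',S')=(\epsilon'\ell,h-k)$. The bound exceeds $D_{\rm abs}$, so such compressions are not optimal.
2. If $\rho\le1-\epsilon'$ and $\alpha\ge(1+\epsilon)\alpha_c$, take $(q',S')=(\epsilon'\ell,h)$. The bound exceeds $D_{\rm del}$ by a factor of at least $\epsilon'e^{2h\epsilon/\alpha-1}>1$.
3. If $\rho\ge1-\epsilon'$ and $\alpha\le(1-\epsilon)\alpha_c$, take $S'=\epsilon h/2$ and $q'=\ell(1-C)\ge\ell e^{-2h(1-\epsilon)/\alpha}$. The bound exceeds $D_{\rm abs}$.

These are the three assertions of the theorem. ∎

## Appendix E: Greedy Algorithm

We prove Theorem 5. Put $z=\sqrt{2\log(1/\ell)}\sim\sqrt{\kappa P/L}$, and fix a small $\epsilon>0$. Let $X_n$ be the residual after $n$ steps, and let $e_n=X_n/\|X_n\|$. Call $\langle E_j,e_n\rangle$ the *score* of word $j$.

### 1. Bounds on the scores

There are $e^{O(P)}$ sets of at most $\bar L$ words. By chi-square tails, there is a constant $K$ such that whp all these sets satisfy
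$$\|E_U\|^2\le K|U|P,\qquad K^{-1}LP\le\|E_A-E_U\|^2\le KLP.\tag{E1}$$
Since $\log N=o(P)$, whp $\|E_j\|^2=(1+o(1))P$ for all $j$. So the chosen word always has a score within $o(z)$ of the best unused score.

*Supply of good words.* Whp, every unit vector $e$ has at least $2L$ words with $\langle E_j,e\rangle\ge(1-\epsilon)z$. To see this, take a $\sqrt\ell/2$-net of the sphere, of size $\exp O(L\log^2(1/\ell))$. At a net point, the number of words scoring above $(1-\epsilon)z+1$ is binomial with mean at least $L\ell^{-\epsilon}$. It is below $3L$ with probability at most $\exp(-L\ell^{-\epsilon}/8)$, so a union bound applies. Since $\|E\|\le2\sqrt N$ whp, moving to the nearest net point changes at most $L$ scores by more than one. Consequently, every chosen score is at least $(1-\epsilon-o(1))z$.

*New words.* Call a run *regular* if $\|e_n-e_{n'}\|\le2K\sqrt{|n-n'|/L}$ for all $n,n'$. Under (E1) every run is regular, even if some words are forbidden. The directions of a regular run are covered by $O(x^{-2})$ balls of radius $x\le1$. By Dudley's entropy bound [13], their largest absolute inner product with an independent standard Gaussian vector has mean $O(1)$. It is also $1$-Lipschitz in that vector.

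For $j\notin A$, run the algorithm with $j$ forbidden. This run is independent of $E_j$. Let $M_j$ be the largest absolute score of $j$ along it, or zero if the run is not regular. The true run agrees with this one until it chooses $j$. So under (E1), the score of $j$ is at most $M_j$ whenever $j$ is unused. Put $B=\{j\notin A:M_j>(1+\epsilon)z\}$. Concentration gives
$$\mathbb E\sum_{j\in B}M_j\le N\ell^{(1+\epsilon)^2+o(1)}=o(L).$$
Hence $|B|$ and $\sum_{j\in B}M_j$ are $o(L)$ whp.

*Original words.* For distinct $j,j'\in A$, the run with both words forbidden depends on them only through $E_j+E_{j'}$. It is therefore independent of $E_j-E_{j'}$. Define $M_{jj'}$ as above, using this difference. For $j\in A$, put $M_j=(L-\bar L)^{-1}\sum_{j'\ne j}M_{jj'}$, so that $\mathbb EM_j=O(1)$.

Let $A_n$ be the unused part of $A$. Averaging over $j'\in A_n$ and using (C1), we get for each $j\in A_n$
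$$\langle E_j,e_n\rangle\le\frac{\langle E_{A_n},e_n\rangle}{|A_n|}+M_j\le(1+o(1))\sqrt{P/|A_n|}+M_j.\tag{E2}$$
Whp the set $B'=\{j\in A:M_j>\sqrt z\}$ has size $o(L)$, and $\sum_{j\in A}M_j=o(Lz)$.

### 2. The two phases

Let $\kappa<1$, and choose $\epsilon$ with $1+2\epsilon<\kappa^{-1/2}$. Suppose that all new words chosen so far lie in $B$. By (E1), $\|X_n-E_{A_n}\|=o(\sqrt{LP})$. The mean score over $A_n$ is then $(1+o(1))\sqrt{P/|A_n|}>(1+2\epsilon)z$, so the next word lies in $A\cup B$. By induction, only $o(L)$ new words are chosen. Thus $\rho\to1$, and (C1) and (E1) give $y\to1-C$.

Let $\kappa>1$, and choose $\epsilon$ with $(\kappa(1-\epsilon))^{-1/2}<1-2\epsilon$. Suppose that all original words chosen so far lie in $B'$. By (E2), every word of $A_n\setminus B'$ scores below $(1-2\epsilon)z$ and cannot be chosen. By induction, only $o(L)$ original words are chosen, so $\rho\to0$.

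In this case let $\zeta_n$ be the chosen score. It is within $(\epsilon+o(1))z$ of $z$ unless the word lies in $B\cup B'$, and those words have total score $o(Lz)$. Since $\epsilon$ is arbitrary, $\sum_n|\zeta_n-z|=o(Lz)$. The variables $V_n=\|X_n\|^2/(LP)$ satisfy $V_0\to1$ and
$$V_{n+1}-V_n=\frac1L\Big[1+o(1)-(2+o(1))\sqrt{\kappa V_n}\,\frac{\zeta_n}z\Big].$$
They stay in $[1/K,K]$, and the solution $V$ stays in $(1/(4\kappa),1]$. The square root is Lipschitz on these ranges, so Gronwall's inequality gives $V_{\bar L}\to V(C)$.

### 3. The gap to the optimum

Put $\beta=(1-t_\kappa)/(Ct_\kappa)$ and $b(\tau)=\beta/(1+\beta(C-\tau))$. Then $b'=b^2$, and
$$(bV)'=b-\kappa+(b\sqrt V-\sqrt\kappa)^2 .$$
Integrating over $[0,C]$ and using (C2),
$$\beta\,[V(C)-g(t_\kappa)]=\int_0^C(b\sqrt V-\sqrt\kappa)^2\,d\tau .$$
If the integral vanished, then $b^2V\equiv\kappa$. Differentiating would give $0=2b^3V+b^2(1-2bV)=b^2$, which is false. Hence $V(C)>g(t_\kappa)$. ∎
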